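\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ka}{\kappa}
\newcommand{\om}{\omega}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\arccot}{arccot}
\renewcommand{\Re}{\operatorname{Re}}
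\renewcommand{\Im}{\operatorname{Im}}

\title{\textsc{Eigenvalue expansions of every order for variable-coefficient matrix-sequences with smooth monotone momentary symbols, and applications to finite differences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a smooth simple-loop symbol, the Toeplitz eigenvalues have a regular expansion $\la_j\sim\sum_k c_k(\pi jh)h^k$, where $h=\frac1{n+1}$. We determine what replaces it for variable coefficients. Let $A_n$ be generated by a smooth real momentary symbol $\ka(x,\theta;h)$, even in $\theta$, whose leading term is monotone for $0\le\theta\le\pi$. At every level $\la$ where the simple-loop nondegeneracy holds, we prove that $A_n-\la I$ is congruent to a discrete Schr\"odinger matrix, up to an error smaller than every power of $h$. The matrices may be dense, and the dependence on $x$ need only be smooth.

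We then consider the centered finite difference matrices of the clamped operator $\sum_{r=0}^l(-1)^r(\al_r u^{(r)})^{(r)}$, with smooth coefficients and $\al_l>0$. For an open dense set of leading coefficients we obtain all $n$ eigenvalues, with their indices, to every order in $h$. Below an explicit threshold and away from it, with no genericity assumption, we find the superposition
\[
\la_j(A_n)\sim\sum_k\big(\tilde c_k(\pi jh)+\rho_{k,j}\big)h^k,
\]
uniformly down to $j=1$. Finally, a two-term regular expansion with remainder $O(h^2)$, uniform in all $j$, exists for these matrices if and only if $\al_l$ is constant.

\medskip\noindent\textbf{MSC Classes}: Primary 15B05, 15A18, 47B35. Secondary 65F15, 65L15, 34E20.
\end{abstract}

\section{Introduction and Preliminaries}

Subsection \ref{ss:pre} recalls the constant-coefficient theory and defines our matrices. Subsection \ref{ss:lit} describes the problem and earlier work on it. The theorems are stated in Section \ref{s:main} and proved in Section \ref{s:proof}. Section \ref{s:ex} works out an example and a consequence for matrix-less eigensolvers, and Section \ref{s:end} lists what remains open.

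\subsection{Preliminaries}\label{ss:pre}

Let $\T=\R/2\pi\Z$, $h=\frac1{n+1}$ and $d_{j,n}=\pi jh$. Eigenvalues are listed in nondecreasing order. \emph{Smooth} means $C^\infty$ up to the boundary, including $h=0$. If $F$ is smooth in $h$, then $F_0,F_1,\dots$ are its Taylor coefficients at $h=0$. A quantity is $O(h^\infty)$ if it is $O(h^K)$ for every $K$. Matrices are measured in the spectral norm.

For a function $f$ on $\T$ with Fourier coefficients $\hat f_k$, put $T_n(f)=[\hat f_{j-k}]_{j,k=1}^n$. A smooth real even $f$ is a \emph{simple-loop} symbol if $f'>0$ on $(0,\pi)$ and $f''(0)f''(\pi)\ne0$. In that case, for every $K$,
\begin{equation}\label{regular}
\la_j(T_n(f))=\sum_{k<K}c_k(d_{j,n})h^k+O(h^K),\qquad c_0=f,
\end{equation}
uniformly in $j$; see \cite{BBGM15,BGM17,DIK}. Such an expansion is called \emph{regular}. It underlies the matrix-less algorithms of \cite{EG,EGS}.

By a \emph{smooth momentary symbol} we mean a real smooth function $\ka(x,\theta;h)$ on $[0,1]\times\T\times[0,1]$ that is even in $\theta$. It generates the real symmetric matrices
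\begin{equation}\label{An}
A_n=\Big[\hat\ka_{j-k}\Big(\frac{(j+k)h}2;h\Big)\Big]_{j,k=1}^n .
\end{equation}
This sampling rule goes back to Kac, Murdock and Szeg\H{o} \cite{KMS}. The sequence $\{A_n\}$ is generalized locally Toeplitz (GLT) with symbol $\ka_0$ \cite{GS}. The terms $h\ka_1,h^2\ka_2,\dots$ are the additional information carried by a momentary symbol \cite{BEFS}.

Our main example comes from the operator
\begin{equation}\label{L}
\cL u=\sum_{r=0}^l(-1)^r\big(\al_ru^{(r)}\big)^{(r)},\qquad u^{(r)}(0)=u^{(r)}(1)=0\quad(0\le r<l),
\end{equation}
where $l\ge1$, the $\al_r\in C^\infty(\R)$ are real, and $\al_l>0$ on $[0,1]$. Put $\delta u(x)=u(x+\frac h2)-u(x-\frac h2)$. The centered finite difference matrix acts on functions on $\{h,\dots,nh\}$, extended by zero to $h\Z$, by
\begin{equation}\label{FD}
A_nu=\sum_{r=0}^l(-1)^rh^{2(l-r)}\delta^r(\al_r\delta^ru).
\end{equation}
Each entry combines values of the $\al_r$ symmetrically about the midpoint $(j+k)h/2$. Hence \eqref{FD} has the form \eqref{An}, with
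\[
\ka_0=\al_l(x)(2-2\cos\theta)^l,\qquad\ka_1=0.
\]

\subsection{The Problem and the Literature}\label{ss:lit}

Bogoya and Serra-Capizzano \cite{BS} extended \eqref{regular} to certain Toeplitz symbols that depend on $n$; see also \cite{BGS}. They closed by proposing an extension to differential operators with variable coefficients, where the matrices are no longer Toeplitz. We treat this problem for the self-adjoint form \eqref{L}. They allowed Riemann integrable coefficients, whereas we assume smoothness, since we want every order in $h$.

There are three difficulties. A level $\la$ may belong to the range of $\ka_0(x,\cdot)$ for only some $x$, so turning points appear, collide, and reach the ends of the interval. Each end contributes a Wiener--Hopf phase, which has to be controlled during these collisions. Finally, for $l\ge2$ the symbol is degenerate at $\theta=0$. This already destroys \eqref{regular} for $T_n((2-2\cos\theta)^2)$ \cite{BBGM18}, although local Toeplitz expansions survive \cite{Ra}.

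For general GLT sequences, the results on individual eigenvalues that we know concern the leading term: convergence to samples of the rearranged symbol, and the accuracy of this approximation \cite{BEG,Bi}. For tridiagonal matrices there is a discrete WKB theory \cite{Br,GBV}, and complex potentials are studied in \cite{Sh}. Bohr--Sommerfeld rules of every order, including singular ones, are known for semiclassical operators without boundary \cite{CP,VN}. For difference approximations of differential operators, expansions of a fixed eigenvalue are classical \cite{Kr}. A correction valid for indices proportional to $n$ was found in \cite{PHA} for $-u''+\al_0u$.

Our main new step is a congruence that removes all the outer diagonals of $A_n-\la I$ and respects both ends of the interval. It starts from the division by a second-order symbol used in the simple-loop method \cite{BBGM15}. The congruence matrix is lower triangular near $x=0$ and upper triangular near $x=1$, in the spirit of the factorizations used for pseudodifferential boundary problems \cite{Es}. Sylvester's law of inertia then gives the exact index of every eigenvalue.

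After this reduction we use classical ideas: exact difference schemes \cite{TS}, Liouville transformations \cite{Ol}, and the isochore Morse lemma \cite{CV}. The barrier-top formula in Theorem \ref{t:quant} is of the type found in \cite{CP}. We prove the versions with parameters that we need.

\section{Main results}\label{s:main}

Throughout, $\ka$ is a smooth momentary symbol and $\ka_0(x,\cdot)$ is nondecreasing on $[0,\pi]$. Its \emph{band edges} are
\[
m(x)=\ka_0(x,0),\qquad M(x)=\ka_0(x,\pi).
\]
By Whitney's theorem on even functions \cite{Wh}, we can write $\ka_0(x,\theta)=f(x,y)$, with $y=2-2\cos\theta\in[0,4]$ and $f$ smooth. A level $\la$ is \emph{admissible} if $\partial_yf>0$ wherever $f=\la$. If every $\ka_0(x,\cdot)$ is a simple-loop symbol, all levels are admissible. For \eqref{FD}, all positive levels are admissible.

For admissible $\la\in[m(x),M(x)]$, define $s=s(x,\la)\in[0,\pi]$ by $\ka_0(x,s)=\la$, and put
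\begin{equation}\label{eta}
b=\frac{\ka_0(x,\theta)-\la}{2\cos s-2\cos\theta},\qquad
\log b=\sum_{k\ge0}\ell_k\cos k\theta,\qquad
\eta(x,\la)=\sum_{k\ge1}\ell_k\sin ks .
\end{equation}
Thus $\eta$ is the simple-loop phase of the symbol frozen at $x$.

Let $N_n(\la)$ be the number of eigenvalues of $A_n$ smaller than $\la$. An integer-valued function $N_n^\sharp$ on an interval $\cI$ \emph{counts the eigenvalues with tolerance} $\eps_n$ if
\[
N_n(\la-\eps_n)\le N_n^\sharp(\la)\le N_n(\la+\eps_n)\qquad(\la\in\cI).
\]
Any point where $N_n^\sharp$ passes from values below $j$ to values at least $j$ is then within $\eps_n$ of $\la_j(A_n)$.

\begin{theorem}[Normal form]\label{t:nf}
Let $\cI$ be a compact interval of admissible levels.

\textup{(i)} There are a real smooth function $q(x,\la;h)$ and, for large $n$, real matrices $B_n(\la)$ with $\|B_n^{\pm1}\|=O(1)$, such that
\[
A_n-\la I=B_n^{\mathsf T}J_nB_n+O(h^\infty),\qquad
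J_n=T_n(2-2\cos\theta)-\diag\big(q(jh,\la;h)\big)_{j=1}^n ,
\]
uniformly for $\la\in\cI$.

\textup{(ii)} Suppose also that $\max\cI<\min M$. There is a real smooth $V(x,\la;h)$ such that the number of negative Dirichlet eigenvalues of $-h^2\partial_x^2-V$ on $[0,1]$ counts the eigenvalues of $A_n$ on $\cI$ with tolerance $O(h^\infty)$. The function $V_0$ is a smooth positive multiple of $\la-m(x)$, and $V_0=s^2$ where $\la\ge m(x)$. If $V$ is changed by a function of sufficiently small supremum norm $\eps$, the tolerance is $O(\eps)+O(h^\infty)$.
\end{theorem}

The \emph{reflected symbol} $-\ka(x,\pi-\theta;h)$ generates a matrix similar to $-A_n$. Hence every statement about levels below $\min M$ has a counterpart for levels above $\max m$, in which eigenvalues are counted from the top.

We now make the counting function explicit. Fix a level $\la_0$. A \emph{well} is a connected component of $\{x\in[0,1]:m(x)\le\la_0\}$. A \emph{corner} is an endpoint $e\in\{0,1\}$ with $m(e)=\la_0$. We use the following notation:
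\begin{itemize}
\item $\langle t\rangle$ is the number of integers $k\ge1$ with $\pi k<t$;
\item $\Theta(z)$ is the continuous argument of $\Bi(-z)+\ii\Ai(-z)$ with $\Theta(-\infty)=0$, where $\Ai$ and $\Bi$ are the Airy functions;
\item $\mathcal A_\tau$, for $\tau>0$, is the increasing homeomorphism of $\R$ with $\mathcal A_\tau(0)=0$ and $\tan\mathcal A_\tau(t)=\tau\tan t$.
\end{itemize}

\begin{theorem}[Quantization rule]\label{t:quant}
Let $\la_0<\min M$ be admissible. Suppose that the roots of $m(x)=\la_0$ in $[0,1]$ are simple, except for at most one interior double root. Then
\[
N_n^\sharp(\la)=\sum_{\text{wells }W}\big\langle\Psi_W(\la;h)\big\rangle
\]
counts the eigenvalues on a neighborhood of $\la_0$ with tolerance $O(h^\infty)$. The phases $\Psi_W$ are built as follows from smooth functions $\zeta_e,\Phi,\Phi^\pm,\beta$ of $(\la,h)$, with $\Phi$ depending on the well. For $S\subset[0,1]$, let $\Theta_S$ be the sum of $\Theta(h^{-2/3}\zeta_e)$ over the corners $e\in S$.

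\textup{(a)} If $W$ consists of one corner, then $\Psi_W=\Theta_W$.

\textup{(b)} If the double root lies in the interior of $W$ and divides it into a left part $W_-$ and a right part $W_+$, then
\[
\Psi_W=\Psi_++\mathcal A_\tau(\Psi_-)-\frac\pi2,\qquad
\Psi_\pm=\frac{\Phi^\pm}h-\Theta_{W_\pm}+\frac a2\log h+\frac12\arg\Gamma\Big(\frac12+\ii a\Big).
\]
Here $a=\beta/h$, $\tau=(\sqrt{1+\e^{2\pi a}}+\e^{\pi a})^2$, and the argument is continuous in $a$.

\textup{(c)} In all other cases $\Psi_W=\Phi/h-\Theta_W$.

At a corner,
\begin{equation}\label{zeta}
\zeta_e=\Big(\tfrac12\partial_\theta^2\ka_0(e,0)\,m'(e)^2\Big)^{-1/3}(\la-\la_0)+O\big(h+|\la-\la_0|^2\big).
\end{equation}
If $W$ contains neither a corner nor a double root, and $W(\la)$ is the corresponding well at level $\la$, then
\begin{equation}\label{Phi}
\Phi_0=\int_{W(\la)}s\,dx,\qquad
\Phi_1=-\int_{W(\la)}\frac{\ka_1}{\partial_\theta\ka_0}(x,s)\,dx+\sum_{e\in\partial W(\la)}\varphi_e ,
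\end{equation}
where $\varphi_e=\eta(e,\la)/2$ if $e\in\{0,1\}$, and $\varphi_e=\pi/4$ otherwise.
\end{theorem}

The proof gives recursions for all Taylor coefficients in $h$ of these smooth functions.

\begin{corollary}[Regular expansion]\label{c:reg}
Suppose that in Theorem \ref{t:quant} there is exactly one well, and that there is no corner and no double root. Then there are smooth functions $c_k$ such that, for every $K$ and uniformly for $d_{j,n}$ near $\Phi_0(\la_0)$,
\[
\la_j(A_n)=\sum_{k<K}c_k(d_{j,n})h^k+O(h^K),\qquad c_0=\Phi_0^{-1},\quad c_1=-c_0'\,\Phi_1(c_0).
\]
\end{corollary}

The remaining results concern the finite difference matrices \eqref{FD}. Put
\[
\la_*=4^l\min_{[0,1]}\al_l,\qquad d_*=\int_0^1s(x,\la_*)\,dx .
\]
Corollary \ref{c:reg} applies at every level in $(0,\la_*)$ and defines the $c_k$ on $(0,d_*)$. Let $\La_1\le\La_2\le\cdots$ be the eigenvalues of $\cL$.

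\begin{theorem}[Superposition expansion]\label{t:low}
Let $A_n$ be given by \eqref{FD} and let $0<d_1<d_*$. There are functions $\tilde c_k\in C^\infty[0,d_1]$ and numbers $\rho_{k,j}$, independent of $n$, such that for every $K$
\begin{equation}\label{super}
\la_j(A_n)=\sum_{k<K}\big(\tilde c_k(d_{j,n})+\rho_{k,j}\big)h^k+O(h^K),
\end{equation}
uniformly for all $j\ge1$ with $d_{j,n}\le d_1$. Moreover:
\begin{itemize}
\item $\tilde c_k=c_k$ for $k\le2l$;
\item $\rho_{k,j}=O(1/j)$ for each $k$, and $\rho_{k,j}=0$ for $k<2l$;
\item $\rho_{2l,j}=\La_j-P(j)$, where $P$ is the unique polynomial with $\La_j-P(j)\to0$.
\end{itemize}
\end{theorem}

In this range the regular expansion is therefore uniform with remainder $O(h^{2l})$. It holds to one more order exactly when $\La_j$ is a polynomial in $j$. This explains the counterexample of \cite{BBGM18}, where the $\La_j$ are the eigenvalues of the clamped beam.

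\begin{corollary}[The whole spectrum]\label{c:all}
Suppose that the critical points of $\al_l$ in $[0,1]$, if any, are interior and nondegenerate and have distinct values. Then Theorem \ref{t:low}, together with finitely many of the rules of Theorem \ref{t:quant} for the reflected symbol, gives every eigenvalue $\la_j(A_n)$ of \eqref{FD} to every order in $h$, uniformly for $1\le j\le n$.
\end{corollary}

The hypothesis on $\al_l$ is open and dense in the $C^\infty$ topology. The last theorem shows that formulas of the simpler type \eqref{regular} cannot cover the whole spectrum.

\begin{theorem}[Rigidity]\label{t:rigid}
Let $A_n$ be given by \eqref{FD}. There exist functions $g_0,g_1\colon[0,\pi]\to\R$ such that
\[
\la_j(A_n)=g_0(d_{j,n})+g_1(d_{j,n})h+O(h^2)\qquad\text{uniformly for }1\le j\le n
\]
if and only if $\al_l$ is constant on $[0,1]$. No regularity of $g_0$ or $g_1$ is assumed.
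\end{theorem}

\section{Proof of the main results}\label{s:proof}

We freely use Whitney's theorem with parameters and the smooth extension of functions defined on a closed box. We also use Borel's lemma, by which any sequence of smooth functions is the sequence of Taylor coefficients of a smooth function. A prime on a function of $x$ denotes $\partial_x$.

\subsection{The normal form}

\begin{proof}[Proof of Theorem \ref{t:nf}]
\emph{Step 1: the calculus.} Let $a(x,\theta;h)$ be smooth with bounded derivatives for $x\in\R$. Let $\Op(a)$ be the operator on $\ell^2(\Z)$ with entries $\hat a_{j-k}((j+k)h/2;h)$. Its norm is at most $\sum_k\sup_x|\hat a_k|$, and its adjoint is $\Op(\bar a)$. Matrix multiplication gives $\Op(a)\Op(c)=\Op(a\#c)$, where
\[
a\#c=\sum_{r,t\in\Z}\hat a_r\Big(x+\frac{th}2\Big)\,\hat c_t\Big(x-\frac{rh}2\Big)\,\e^{\ii(r+t)\theta}.
\]
This function is smooth in $(x,\theta,h)$, and its Taylor coefficients in $h$ are bidifferential expressions in those of $a$ and $c$. In particular
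\begin{equation}\label{moyal}
a\#c=ac+\frac h{2\ii}\{a,c\}+O(h^2),\qquad\{a,c\}=a_xc_\theta-a_\theta c_x .
\end{equation}

\emph{Step 2: the leading factorization.} On the compact set $Z=\{(x,\la):m(x)\le\la\le M(x)\}$ in $[0,1]\times\cI$, the equation $f(x,y)=\la$ has a unique root $y=q_0\in[0,4]$, and this root is simple. Extend $f$ smoothly in $y$. The implicit function theorem continues $q_0$ to a neighborhood of $Z$, with $q_0<0$ where $\la<m(x)$ and $q_0>4$ where $\la>M(x)$. Outside a smaller neighborhood, join $q_0$ to the constants $-1$ and $5$, keeping these inequalities. Then
\[
\ka_0-\la=b\,(y-q_0)
\]
with $b$ smooth and positive on $[0,1]\times\T\times\cI$. On $Z$ it is the function $b$ of \eqref{eta}. Putting $y=0$ shows that $q_0$ is a smooth positive multiple of $\la-m(x)$.

\emph{Step 3: all orders.} Fix a real smooth $\chi$ with $\chi(x)=1$ for $x\le\frac13$ and $\chi(x)=-1$ for $x\ge\frac23$. For real $u(x,\theta,\la;h)$, even in $\theta$, let $\tilde u$ be its conjugate function, obtained by replacing $\cos k\theta$ with $\sin k\theta$. Put
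\[
w=\exp(u+\ii\chi\tilde u).
\]
We construct $u$ and $q$ so that
\begin{equation}\label{formal}
\bar w\#(y-q)\#w=\ka-\la
\end{equation}
holds as an identity of Taylor series in $h$, for $x\in[0,1]$.

At order zero take $u_0=\frac12\log b$. The left side of \eqref{formal} is real by the adjoint rule. Its Fourier coefficients are real because those of $w$ are, so it is also even in $\theta$. At order $k\ge1$ the equation therefore reads
\[
2u_k\,(y-q_0)-q_k=g_k(x,y,\la),
\]
where $g_k$ is real, smooth, and determined by the earlier terms. Extend $g_k$ to all $y\in\R$ and set
\[
q_k=-g_k(x,q_0,\la),\qquad u_k=\frac{g_k(x,y,\la)-g_k(x,q_0,\la)}{2(y-q_0)} .
\]
Both functions are smooth. Borel's lemma gives $u$ and $q$, which we extend to $x\in\R$ with compact support.

\emph{Step 4: the finite section.} Let $\Pi$ be the projection onto the coordinates $1,\dots,n$. For $x\le\frac13$ the function $w$ has no negative Fourier modes, and for $x\ge\frac23$ it has no positive ones. So an entry of $\Op(w)$ in a column $k\in[1,n]$ and a row $j\notin[1,n]$ vanishes unless $|j-k|\ge2/(3h)$. By the rapid decay of the Fourier coefficients,
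\begin{equation}\label{inv}
(I-\Pi)\Op(w)\Pi=O(h^\infty).
\end{equation}
Put $B_n=\Pi\Op(w)\Pi$. Compressing \eqref{formal} by $\Pi$ and using \eqref{inv} and its adjoint gives the identity in (i). By \eqref{moyal} and \eqref{inv} we also have $\Pi\Op(1/w)\Pi\,B_n=I+O(h)$, so $\|B_n^{-1}\|=O(1)$. This proves (i).

\emph{Step 5: a differential equation.} Under the hypothesis of (ii) we have $q_0<4$. The entire function $C(V)=2-2\cos\sqrt V$ is an increasing diffeomorphism from $(-\infty,\pi^2)$ onto $(-\infty,4)$. Put $V_0=C^{-1}(q_0)$. This function has the stated properties.

Let $V$ be any smooth function with leading term $V_0$, and consider on $H_0^1(0,1)$ the form
\[
\mathcal Q(v)=h^{-1}\int_0^1(h^2v'^2-Vv^2)\,dx .
\]
For small $h$ we have $\sup V<\pi^2$, so $\mathcal Q$ is positive definite on the functions that vanish on the grid. Their $\mathcal Q$-orthogonal complement consists of the functions that solve $-h^2v''=Vv$ in each cell. Such a function is determined by its grid values. Hence the negative index of $\mathcal Q$ equals that of a tridiagonal matrix $Y_n$.

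A cell with midpoint $x$ and end values $v_\mp$ contributes $a_-v_-^2+a_+v_+^2-2cv_-v_+$. The coefficients come from the equation $-v_{tt}=V(x+ht)v$ on $|t|\le\frac12$, so they are smooth in $(x,\la,h)$. At $h=0$,
\[
a_\pm=\sqrt{V_0}\cot\sqrt{V_0},\qquad c=\sqrt{V_0}/\sin\sqrt{V_0}>0 .
\]
We solve, as Taylor series for $V$ and a positive function $p$,
\begin{equation}\label{scheme}
p\big(x-\tfrac h2\big)p\big(x+\tfrac h2\big)=c(x),\qquad
a_+\big(x-\tfrac h2\big)+a_-\big(x+\tfrac h2\big)=p(x)^2\,(2-q(x)).
\end{equation}
At order zero these equations say $p_0^2=c_0$ and $C(V_0)=q_0$. At order $k$ they form a linear algebraic system for $(p_k,V_k)$, which is invertible because $p_0C'(V_0)\ne0$. After Borel summation,
\[
Y_n=\diag(p(jh))\,J_n\,\diag(p(jh))+O(h^\infty).
\]
Thus $A_n-\la I$ is within $O(h^\infty)$ of a matrix congruent to $Y_n$. Sylvester's law and Weyl's inequality give the counting statement. A change of $V$ of size $\eps$ changes $Y_n$ by $O(\eps)$, which gives the last assertion.
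\end{proof}

\begin{lemma}\label{l:V1}
In Theorem \ref{t:nf}\textup{(ii)} there is a smooth function $\gamma$ on $[0,1]\times\cI$ such that, wherever $\la>m(x)$,
\[
s\gamma=\frac{\chi\eta}2,\qquad
\frac{V_1}{2s}=-\frac{\ka_1}{\partial_\theta\ka_0}(x,s)-(s\gamma)' .
\]
\end{lemma}

\begin{proof}
Put $v=\chi\tilde u_0$, so that $v(x,s)=\chi\eta/2$. Since $v$ is odd in $\theta$, we can write $v=g(x,y,\la)\sin\theta$ with $g$ smooth. Take $\gamma=g(x,q_0,\la)\sin\sqrt{V_0}/\sqrt{V_0}$.

By \eqref{moyal}, the terms of order $h$ in \eqref{formal}, evaluated at $\theta=s$, give
\[
\ka_1=b\big(\{y-q_0,v\}-q_1\big),\qquad\{y-q_0,v\}=-2\sin s\;\frac d{dx}v(x,s).
\]
Also $\partial_\theta\ka_0=2b\sin s$ there. For fixed functions $V,p,q$, the equations \eqref{scheme} are unchanged by $h\mapsto-h$, which exchanges $a_+$ and $a_-$. Hence no $x$-derivatives occur at first order, and $q_1=C'(V_0)V_1=V_1\sin s/s$. The formula follows.
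\end{proof}

\subsection{The quantization rule}

Write $\mathcal S\xi=\xi'''/\xi'-\frac32(\xi''/\xi')^2$ for the Schwarzian derivative. We extend $V$ smoothly a little beyond $[0,1]$.

\begin{lemma}\label{l:liou}
In each of the following cases there is a smooth $\xi(x,\la;h)$ with $\xi'\ne0$, defined for $x$ in the compact interval $S$, $\la$ near $\la_0$ and small $h$, such that
\begin{equation}\label{kummer}
\xi'^2\,U(\xi)+\tfrac12h^2\mathcal S\xi=V+O(h^\infty).
\end{equation}

\textup{(i)} $V_0(\cdot,\la_0)>0$ on $S$, and $U=1$. Here the Taylor series in $h$ of $\xi'>0$ is unique.

\textup{(ii)} $V_0(\cdot,\la_0)$ has exactly one zero in $S$, this zero is simple, and $U=\xi$.

\textup{(iii)} $S$ is a small neighborhood of a double zero $x_0$ of $V_0(\cdot,\la_0)$. Here $U=\beta-\xi^2$ if $V_0''<0$ at that zero, and $U=\xi^2/4-\beta$ otherwise. The function $\beta(\la;h)$ is smooth, and $\xi_0(x_0,\la_0)=\beta_0(\la_0)=0$.
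\end{lemma}

\begin{proof}
By Borel's lemma it suffices to find the Taylor coefficients. In case (i) we have $\xi_0'=\sqrt{V_0}$, and the equation of order $k$ determines $2\xi_0'\xi_k'$.

In case (ii) we may assume, after a reflection, that $V_0=(x-x_0(\la))g$ with $g>0$. Take
\[
\xi_0=(x-x_0)\Big(\frac32\int_0^1\sqrt{t\,g(x_0+t(x-x_0))}\,dt\Big)^{2/3}.
\]
In the variable $z=\xi_0$, the equation of order $k$ is $2z\partial_z\xi_k+\xi_k=r(z)$ with $r$ known. Its smooth solution is $\xi_k=\int_0^1r(zt^2)\,dt$.

For (iii) we first prove a claim. \emph{If $r$ and $g$ are smooth in $(z,\beta)$ and in further parameters, and $g\ne0$ at $z=\beta=0$, then near that point there are smooth $v(z,\beta)$ and $c(\beta)$ with}
\begin{equation}\label{homol}
(\beta-z^2)v_z-zv+cg=r .
\end{equation}
It suffices to treat $g=1$, since the general case is a linear combination of the solutions for the right sides $r$ and $g$. We may also regard the dependence of $r$ on $\beta$ as a separate parameter. Put
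\[
\mathcal K(z,p)=\frac1{2\pi}\int_0^{2\pi}(t-\pi)\,r(z\cos t+p\sin t)\,dt .
\]
Integration by parts gives $(p\partial_z-z\partial_p)\mathcal K=r(z)-c(z^2+p^2)$, where $c$ is the rotational average of $r$. By Whitney's theorem $c$ is smooth. Since $\mathcal K$ is odd in $p$, it equals $p\,k(z,p^2)$ with $k$ smooth. Then $v=k(z,\beta-z^2)$ solves \eqref{homol} where $z^2\le\beta$.

The remaining defect $r^*$ is smooth and vanishes on that region. It is removed by adding to $v$ the function
\[
-|z^2-\beta|^{-1/2}\int_0^z|t^2-\beta|^{-1/2}\,r^*(t,\beta)\,dt .
\]
This function is smooth, because a smooth function that vanishes for $z^2\le\beta$ stays smooth after division by $|z^2-\beta|^{1/2}$. The claim is proved.

By the Morse lemma with parameters, $V_0\,dx^2=\pm(\beta-z^2)g^2dz^2$ in a suitable coordinate $z$, with $g>0$ and $\beta=\beta(\la)$. Put $g_t=1-t+tg$, and solve \eqref{homol} with $g_t$ in place of $g$ and with $r=-(\beta-z^2)(g-1)$. Direct differentiation shows that the pullback of $(\beta-z^2)g_t^2dz^2$ under the flow
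\[
\dot z=v/g_t,\qquad\dot\beta=2c
\]
does not depend on $t$. Equation \eqref{homol} and its $z$-derivative give $c=v=0$ at the origin. So the flow exists near the origin for $0\le t\le1$, and it transforms $V_0\,dx^2$ into $\pm(\beta_0-\xi_0^2)\,d\xi_0^2$.

In the variable $z=\xi_0$, the equation of order $k$ is \eqref{homol} with $g=1$, $v=\xi_k$ and $c=\beta_k/2$. A linear rescaling gives the normalization stated in (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:quant}]
\emph{Phase functions.} A function $\vt$ with $\vt'\neq0$ is a \emph{phase function} for the potential $h^2(\vt'^2+\frac12\mathcal S\vt)$. For this potential, the functions $|\vt'|^{-1/2}\sin(\vt-\text{const})$ solve the equation $-h^2v''=Vv$. Let $\vt$ be increasing. By Sturm's oscillation theorem, the number of negative Dirichlet eigenvalues on $[x_1,x_2]$ is $\langle\vt(x_2)-\vt(x_1)\rangle$. A Neumann condition at an end adds
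\begin{equation}\label{neu}
\arccot\big(\pm\vt''/(2\vt'^2)\big)\in(0,\pi)
\end{equation}
to the increment, with the sign $+$ at the left end.

In case (i) of Lemma \ref{l:liou}, $\xi/h$ is a phase function for a potential $V+O(h^\infty)$. In case (ii) the same holds for $\pm\Theta(h^{-2/3}\xi)$, by the chain rule for $\mathcal S$ and the identity $\Theta'^2+\frac12\mathcal S\Theta=z$.

We need the following consequences of the Airy asymptotics \cite[\S\S9.7--9.8]{DLMF}. We have $\Theta'>0$. As $z\to+\infty$,
\begin{equation}\label{airy}
\Theta(z)\sim\frac\pi4+\frac23z^{3/2}\big(1+a_1z^{-3}+a_2z^{-6}+\cdots\big),
\end{equation}
and this expansion may be differentiated. As $z\to-\infty$, both $\Theta$ and $\Theta'$ are $O(\e^{-|z|^{3/2}})$, and $\Theta''/\Theta'\sim2|z|^{1/2}$.

\emph{Separating the wells.} Cut $[0,1]$ at finitely many points where $m>\la_0$, so that each piece contains at most one well. Restrict $\la$ to a small neighborhood of $\la_0$. The negative index on $[0,1]$ lies between the sums of the indices of the pieces with Dirichlet and with Neumann conditions at the cuts. A piece without a well contributes zero.

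\emph{Wells without a double root.} Use Lemma \ref{l:liou}(ii) on an interval around each simple zero of $V_0(\cdot,\la_0)$, extended to the adjacent end of the piece. Use Lemma \ref{l:liou}(i) on the rest of the well. On overlaps inside the well, \eqref{airy} and the uniqueness in case (i) show that the increasing phase functions differ by a constant plus $O(h^\infty)$, with all derivatives. After subtracting these constants, a partition of unity joins them into one phase function for a potential $V+O(h^\infty)$.

At an end of the piece where $m>\la_0$, both $\Theta(h^{-2/3}\xi)$ and \eqref{neu} are exponentially small. At a corner $e$ the Airy phase is $\Theta(h^{-2/3}\zeta_e)$, with $\zeta_e=\xi(e,\la;h)$. By \eqref{airy}, every other contribution to the increment is $h^{-1}$ times a smooth function of $(\la,h)$, up to $O(h^\infty)$. This gives (c). If the well is a single corner, one Airy coordinate covers the whole piece, and we get (a).

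\emph{A well consisting of a double root.} Choose the piece so small that Lemma \ref{l:liou}(iii) applies on it. The operator becomes $-h^2\partial_\xi^2+\xi^2-\beta$ on an interval around $0$, with Dirichlet conditions or Robin conditions with bounded coefficients. For small energies, the eigenfunctions of the oscillator on this interval and on $\R$ are exponentially small near the ends and beyond. Cutting them off and applying the min--max principle shows that the small eigenvalues are $(2k-1)h-\beta+O(h^\infty)$. This gives (c) with $\Phi=\pi(\beta+h)/2$.

\emph{A double root inside a well.} Lemma \ref{l:liou}(iii), with $\xi'>0$, leads to the equation $Y''+(z^2/4-a)Y=0$, where $z=\xi/\sqrt h$ and $a=\beta/h$. By \cite[\S12.14]{DLMF} it has real solutions $\mathsf W(a,\pm z)$ with Wronskian $1$ and $\mathsf W(a,0)>0$, such that as $z\to+\infty$
\[
\tau^{1/4}\mathsf W(a,z)+\ii\tau^{-1/4}\mathsf W(a,-z)\sim\sqrt{\frac2z}\,
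\exp\ii\Big(\frac{z^2}4-a\log z+\frac\pi4+\frac12\arg\Gamma\big(\tfrac12+\ii a\big)\Big).
\]
Let $\vt_+(z)$ be the continuous argument of the left side with $\vt_+(0)\in(0,\frac\pi2)$, and let $\vt_-(z)=\vt_+(-z)$. These are phase functions, $\vt_+$ is increasing, and $\tan\vt_+\tan\vt_-=1/\tau$. Therefore
\begin{equation}\label{conn}
\vt_+=\frac\pi2-\mathcal A_\tau(\vt_-).
\end{equation}

Fix a small $\xi_*>0$. For small $\beta$ there is no turning point in $[\xi_*,\infty)$. The Liouville--Green expansion normalized at infinity \cite[Ch.~10]{Ol} then holds there to all orders, uniformly in $\beta$. It shows that
\[
h\Big(\vt_+-\frac a2\log h-\frac12\arg\Gamma\big(\tfrac12+\ii a\big)\Big)
\]
has an expansion in powers of $h$, differentiable in $\xi$, whose coefficients are smooth in $(\xi,\beta)$. We can thus continue $\vt_+$ to the right and $\vt_-$ to the left by the joining procedure above. Their values at the respective ends of the piece are $\Psi_\pm+O(h^\infty)$, and the corrections \eqref{neu} change these by $O(h^\infty)$. Formula \eqref{conn} continues $\vt_+$ over the whole piece, and its increment gives (b).

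\emph{Removing the errors.} Each $O(h^\infty)$ error above can be compensated, in either direction, by an $O(h^\infty)$ change of the potential. For a well of positive length, add a multiple of a fixed smooth step to the phase function where $V_0>0$, on both sides in case (b). For a one-point well, add a constant to $\xi$ or to $\beta$; here we use that $\Theta'$ is bounded below where $\Theta\ge1$. Hence $N_n^\sharp(\la)$ lies between the negative indices for two potentials of the form $V+O(h^\infty)$. Theorem \ref{t:nf}(ii) gives the counting statement.

\emph{The first coefficients.} Near a corner, $V_0$ equals $2(\la-m(x))/\partial_\theta^2\ka_0(e,0)$ to first order. Together with $\xi_0'^2\xi_0=V_0$, this gives \eqref{zeta}. Inside a well,
\[
h\vt'=s+h\frac{V_1}{2s}+O(h^2).
\]
In an Airy coordinate, $\frac23\xi^{3/2}=\frac23\xi_0^{3/2}+h\xi_0^{1/2}\xi_1+\cdots$, and both displayed terms vanish at the turning point. By \eqref{airy}, a turning point thus contributes exactly $\pi/4$ to $\Phi_1$. Now integrate the formula of Lemma \ref{l:V1}. Since $\eta=0$ at turning points and $\chi(0)=-\chi(1)=1$, we obtain \eqref{Phi}.
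\end{proof}

\begin{proof}[Proof of Corollary \ref{c:reg}]
The function $N_n^\sharp$ reaches $j$ where $\Phi(\la;h)=d_{j,n}$. Since $\Phi_0'=\int\partial_\la s\,dx>0$, the solution is a smooth function of $(d_{j,n},h)$. Expand it in $h$.
\end{proof}

\subsection{The lower part of the spectrum}

\begin{proof}[Proof of Theorem \ref{t:low}]
Choose $\mu_1<\la_*^{1/2l}$ with $\Phi_0(\mu_1^{2l})>d_1$. Write $\la=\mu^{2l}$ and $\eps=h/\mu$. The eigenvalue equation becomes $\cP u=0$, where
\[
\cP=\sum_{r=0}^l(-1)^r\eps^{2(l-r)}(\delta/\mu)^r\al_r(\delta/\mu)^r-1 .
\]
Put $Du(x)=(u(x+h)-u(x))/\mu$. The boundary conditions are
\begin{equation}\label{bc}
D^ku((1-l)h)=D^ku(1)=0\qquad(0\le k<l).
\end{equation}
In Steps 1--3 the small parameter is $\eps$, we have $h=\mu\eps$, and all estimates are uniform for $0\le\mu\le\mu_1$.

\emph{Step 1: approximate solutions.} If $\phi$ and $v$ are smooth in $(x,\mu,\eps)$, then so is $\e^{-\ii\phi/\eps}\delta(\e^{\ii\phi/\eps}v)$, and it vanishes at $\mu=0$. Its quotient by $\mu$ is therefore smooth. It follows that $\e^{-\ii\phi/\eps}\cP\e^{\ii\phi/\eps}$ is smooth. At $\eps=0$ it equals $p(x,\phi')$, where
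\[
p(x,\xi)=\al_l(x)\Big(\frac2\mu\sin\frac{\mu\xi}2\Big)^{2l}-1 .
\]
For $x$ near $[0,1]$, this function has the smooth simple roots
\[
\xi_\om=\frac2\mu\arcsin\Big(\frac{\mu\om}2\al_l(x)^{-1/2l}\Big),\qquad\om^{2l}=1 .
\]
Adding $\eps^k\psi$ to $\phi$ changes $\e^{-\ii\phi/\eps}\cP\e^{\ii\phi/\eps}$ by $\eps^k\psi'\partial_\xi p+O(\eps^{k+1})$. Successive corrections and Borel's lemma give smooth $\phi_\om$ such that
\[
u_\om=\e^{\ii\phi_\om/\eps},\qquad\phi_\om'=\xi_\om+O(\eps),\qquad\cP u_\om=O(\eps^\infty)\,u_\om .
\]
Normalize by $\phi_\om(0)=0$ if $\Im\om\ge0$, and by $\phi_\om(1)=0$ otherwise. We may arrange that $u_{-\bar\om}=\bar u_\om$. Since $\Im\xi_\om$ has the sign of $\Im\om$, we have $|u_{\pm1}|\asymp1$. The other $u_\om$ decay away from their normalization points at a rate comparable to $1/\eps$.

The quotients $D^ku_\om/u_\om$ are smooth. At $\eps=0$ they are the $k$th powers of the numbers $(\e^{\ii\mu\xi_\om}-1)/\mu$. These numbers are distinct, also at $\mu=0$, so all their Vandermonde determinants are bounded away from zero.

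\emph{Step 2: approximate eigenvectors.} By the last remark, the $l$ conditions at the left end single out one combination of the $l+1$ functions $u_\om$ with $\Im\om\ge0$, up to a factor. Its coefficients can be taken smooth, and none of them vanishes. By conjugation symmetry, the ratio of the coefficients of $u_{-1}$ and $u_1$ has modulus one. The same holds at the right end for the functions $u_\om/u_\om(1)$ with $\Im\om\le0$. The oscillatory parts of the two combinations are therefore proportional exactly when
\begin{equation}\label{Frule}
F(\mu,\eps)/\eps\in\pi\Z,
\end{equation}
where $F$ is real and smooth, and $F-\Re\phi_1(1)$ vanishes at $\eps=0$.

Thus $\mu F(\mu,0)=\Phi_0(\mu^{2l})$, so $F$ and $\partial_\mu(\mu F)$ are positive for small $\eps$. For fixed $h$, the derivative of $F/\eps$ with respect to $\mu$ is then comparable to $1/h$. Let $\mu_{k,n}$ be the solution of $F/\eps=\pi k$. At this point $\eps\asymp1/k$.

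For $\mu=\mu_{k,n}$, add the common oscillatory part and the two decaying parts. Multiply each decaying part by a fixed cutoff that equals $1$ near its own end and $0$ near the other. The resulting function $u^{[k]}$ satisfies \eqref{bc} exactly, and $\cP u^{[k]}=O(\eps^\infty)$ pointwise. The phase of its oscillatory part advances in each step by an amount comparable to $\mu$ and bounded away from $\pi$. So this part has squared Euclidean norm comparable to $n$, while the decaying parts have squared norm $O(\eps n)$. Since $A_n$ is symmetric, it has an eigenvalue $\mu_{k,n}^{2l}(1+O(\eps^\infty))$.

\emph{Step 3: there are no other eigenvalues.} Let $u$ be an eigenvector with eigenvalue $\mu^{2l}$, where $\mu\le\mu_1$ and $\eps$ is small. Put $U=(D^ku)_{0\le k<2l}$, and define $U_\om$ from $u_\om$ in the same way. When $(\cP u)(x+lh)$ is expressed through the $D^ku(x)$, the coefficient of $D^{2l}u(x)$ is $(-1)^l\al_l(x)+O(h)$. The eigenvalue equation is therefore a system $U(x+h)=T(x)U(x)$ on the grid, and
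\[
U_\om(x+h)=T(x)U_\om(x)+O(\mu\eps^\infty)\,u_\om(x).
\]
Write $U(x)=\sum_\om a_\om(x)U_\om(x)$, and normalize by $\max_{\om,x}|a_\om u_\om|=1$. The Vandermonde bound gives
\[
\big(a_\om(x+h)-a_\om(x)\big)\,u_\om(x+h)=O(\mu\eps^\infty).
\]
Sum these differences, starting from the end at which $u_\om$ is normalized. In that direction $|u_\om|$ does not increase by more than a constant factor, and $n\mu\le1/\eps$. We obtain constants $a_\om$ with
\[
U=\sum_\om a_\om U_\om+O(\eps^\infty),\qquad\max_\om|a_\om|\asymp1 .
\]

By \eqref{bc}, the coefficients with $\Im\om\ge0$ agree, up to $O(\eps^\infty)$, with a multiple of the left combination of Step 2. The same holds at the right end. Hence $|a_1|\asymp1$, and \eqref{Frule} holds up to $O(\eps^\infty)$. So $\mu=\mu_{k,n}(1+O(\eps^\infty))$ for some $k$, and a multiple of $u$ equals $u^{[k]}+O(\eps^\infty)$ pointwise. Two such vectors with the same $k$ cannot be orthogonal. Each $k$ thus accounts for exactly one eigenvalue.

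The index of that eigenvalue is $k+\iota_n$, where the integer $\iota_n$ does not depend on $k$. Comparison with Corollary \ref{c:reg} near a fixed $\mu>0$ gives $\pi\iota_n\to\Phi_1(\mu^{2l})-\partial_\eps F(\mu,0)$. So $\iota_n$ is eventually constant. After adding an integer multiple of $\pi\eps$ to $F$, we may take it to be zero.

The map $(\mu,\eps)\mapsto(\mu F,\pi\eps/F)$ is a diffeomorphism near $[0,\mu_1]\times\{0\}$ that preserves both axes. It sends $(\mu_{j,n},h/\mu_{j,n})$ to $(d_{j,n},1/j)$. Hence there are $j_0$ and a positive smooth function $G$ on $[0,d_1]\times[0,1]$ such that
\begin{equation}\label{G}
\la_j(A_n)=d_{j,n}^{\,2l}\big(G(d_{j,n},1/j)+O(j^{-\infty})\big)\qquad(j\ge j_0,\ d_{j,n}\le d_1).
\end{equation}

\emph{Step 4: convergence for fixed $j$.} We show that $h^{-2l}\la_j(A_n)\to\La_j$. Sampling functions in $C_c^\infty(0,1)$ and using the min--max principle bounds the upper limit by $\La_j$.

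For the lower limit, attach to a vector $u$ the function $v(x)=\sum_iu_i\mathsf B(x/h-i)$, where $\mathsf B$ is the centered cardinal B-spline of degree $l$. It vanishes outside $[-lh,1+lh]$, and $v^{(l)}$ is the step function with values $h^{-l}\delta^lu$. For $r<l$, the step function with values $h^{-r}\delta^ru$ is within $O(h)\|v^{(l)}\|_2$ of $v^{(r)}$ in $L^2$. Hence, up to errors $O(h)\|v^{(l)}\|_2^2$, the quantity $h^{1-2l}u^{\mathsf T}A_nu$ equals $\sum_r\int\al_r|v^{(r)}|^2$, and $hu^{\mathsf T}u$ equals $\|v\|_2^2$. On the span of the first $j$ eigenvectors, G\aa rding's inequality gives $\|v^{(l)}\|_2=O(\|v\|_2)$. Rescaling the interval and applying the min--max principle completes the argument.

Letting $h\to0$ in \eqref{G} now gives $\La_j=(\pi j)^{2l}G(0,1/j)+O(j^{-\infty})$. So all but finitely many $\La_j$ are simple, and the distinct ones are uniformly separated. For $j\ge j_0$ we also get
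\begin{equation}\label{close}
h^{-2l}\la_j(A_n)=\La_j+O(j^{2l+1}h)+O(j^{-\infty}).
\end{equation}

\emph{Step 5: expansion in $h$ with polynomial loss in $j$.} We claim that there are numbers $\La_{k,j}$, polynomially bounded in $j$ for each $k$, such that
\begin{equation}\label{poly}
h^{-2l}\la_j(A_n)=\sum_{k<K}\La_{k,j}h^k+O(j^{C_K}h^K).
\end{equation}
Since $C_K$ may be enlarged, it suffices to consider $h\le cj^{-C}$, with $c$ small and $C$ large.

Let $Y_0$ be a row of functions forming an orthonormal basis of $\ker(\cL-\La_j)$. We seek a row $Y\sim\sum h^kY_k$ and a square matrix $E\sim\La_jI+\sum_{k\ge1}h^kE_k$ that formally satisfy \eqref{bc} and the difference equation $h^{-2l}A_nY=YE$. By Taylor's formula, at order $k$ this is a problem
\[
(\cL-\La_j)Y_k=Y_0E_k+\text{known terms},
\]
with known values of $Y_k,\dots,Y_k^{(l-1)}$ at $0$ and $1$. The Fredholm alternative determines $E_k$, and we take $Y_k\perp Y_0$. By the uniform separation and elliptic regularity, $E_k$ and each $C^r$ norm of $Y_k$ are polynomially bounded in $j$. Extend the $Y_k$ beyond $[0,1]$ with bounds of the same kind.

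Truncate both series after $K+2l$ terms and sample $Y$ on the grid. Its values at the $2l$ adjacent exterior points are $O(j^Ch^{K+2l})$, so replacing them by zero leaves a residual $O(j^Ch^K)$. The Gram matrix $\mathcal G=hY^{\mathsf T}Y$ is $I+O(j^Ch)$. After orthonormalizing the columns of $Y$, the residual bound for symmetric matrices shows that the eigenvalues of the symmetric part of $\mathcal G^{1/2}E\mathcal G^{-1/2}$ are within $O(j^Ch^K)$ of as many eigenvalues of $h^{-2l}A_n$. These have the expected indices, by Step 4 for bounded $j$ and by \eqref{close} for large $j$.

If $\La_j$ is simple, this matrix is the scalar $E$, and \eqref{poly} follows. In the finitely many other cases, $\mathcal G$ has an expansion in $h$ by the Euler--Maclaurin formula. Replace the symmetric matrix by its Taylor polynomial. By Rellich's theorem its eigenvalues are analytic in $h$, and their order is fixed for small $h>0$. This proves \eqref{poly}.

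\emph{Step 6: matching.} Put
\[
R_j(h)=h^{-2l}\la_j(A_n)-(\pi j)^{2l}G(\pi jh,1/j).
\]
By \eqref{G} and Step 4, $R_j(h)=O(j^{-\infty})$ uniformly in $h$. By \eqref{poly}, after enlarging $C_K$,
\[
R_j(h)=\sum_{k<K}R_{k,j}h^k+O(j^{C_K}h^K).
\]
Suppose $R_{k,j}=O(j^{-\infty})$ for all $k<K$. Then $|R_{K,j}|\le h^{-K}O(j^{-\infty})+O(j^{C_{K+1}}h)$. Choosing $h=j^{-r}$ with an arbitrarily large integer $r$ gives $R_{K,j}=O(j^{-\infty})$. By induction this holds for every $K$.

It follows that $R_j(h)=\sum_{k<K}R_{k,j}h^k+O(h^K)$ uniformly in $j$. Indeed, if $j^{C_{K+1}}h\le1$, use the expansion with $K+1$ terms. Otherwise every term is $O(j^{-\infty})=O(h^\infty)$.

It remains to expand $H(d,z)=d^{2l}G(d,z)$ at $d=d_{j,n}$ and $z=1/j$, where $dz=\pi h$. Any smooth function can be written as
\[
H(d,z)=H(d,0)+\big(H(0,z)-H(0,0)\big)+dz\,H^{(1)}(d,z)
\]
with $H^{(1)}$ smooth. Iterate this, starting from $H^{(0)}=H$. We obtain \eqref{super} with
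\[
\tilde c_k(d)=\pi^kH^{(k)}(d,0),\qquad
\rho_{k,j}=\pi^k\big(H^{(k)}(0,1/j)-H^{(k)}(0,0)\big)+R_{k-2l,j},
\]
where $R_{k,j}=0$ for $k<0$. Clearly $\rho_{k,j}=O(1/j)$. For $k<2l$ the function $H^{(k)}$ is divisible by $d^{2l-k}$, so $\rho_{k,j}=0$.

For fixed $d_{j,n}>0$ the terms with $\rho$ are $O(h^{2l+1})$, whence $\tilde c_k=c_k$ for $k\le2l$. For fixed $j$, the coefficient of $h^{2l}$ in \eqref{super} is $\rho_{2l,j}$ plus a polynomial in $j$. By Step 4 this coefficient equals $\La_j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:all}]
The reflected symbol has band edges $-4^l\al_l$ and $0$. So Theorem \ref{t:quant} applies to it at $-\la_0$ for every $\la_0>0$. For large $n$, the eigenvalues not covered by Theorem \ref{t:low} lie in a fixed compact subset of $(0,\infty)$. Finitely many neighborhoods cover this set.
\end{proof}

\subsection{Rigidity}

\begin{proof}[Proof of Theorem \ref{t:rigid}]
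Apply Theorem \ref{t:nf}(ii) to the reflected symbol near $-\la_*$, and use $E=\la_*-\la$ as the parameter. For small $E>0$ put $\si=\sqrt{V_0}=\pi-s$. Then $V_0$ is a smooth function of $\la/\al_l(x)$ with nonzero derivative. With $v=\al_l-\min_{[0,1]}\al_l$, this gives
\[
\si^2\asymp E+v,\qquad|\si\si'|\asymp|v'|,\qquad\partial_EV_0\asymp1 .
\]
Since $\ka_1=0$, Lemma \ref{l:V1} gives $V_1=-2\si(\si\gamma)'$, with $\gamma$ smooth up to $E=0$.

\emph{Sufficiency.} If $\al_l$ is constant, then $\si$ does not depend on $x$. So $\si(x-h\gamma)/h$ is a phase function for a potential $V+O(h^2)$, uniformly in $E$. By Theorem \ref{t:nf}(ii), for $d_{j,n}$ near $\pi$ we have $\la_j(A_n)=\la_*-E+O(h^2)$, where
\[
V_0(E)\big(1-h[\gamma]_{x=0}^{x=1}\big)^2=(\pi-d_{j,n})^2 .
\]
The solution $E$ is smooth in $(d_{j,n},h)$, which gives the expansion for these indices. Here $d_*=\pi$, so Theorem \ref{t:low} covers all other indices.

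\emph{Necessity.} Suppose that the expansion holds. For $d\in(0,d_*)\cap\pi\mathbb Q$, let $n\to\infty$ with $d_{j,n}=d$. Corollary \ref{c:reg} gives $g_0(d)=c_0(d)$, $g_1(d)=c_1(d)$ and $|c_2(d)|\le C$, with $C$ independent of $d$. So $c_2$ is bounded on $(0,d_*)$. We show that this is impossible if $v\not\equiv0$.

For $E>0$ the quantization rule is $\Phi(E;h)=\pi-d_{j,n}$, where $\Phi=\int_0^1\xi'dx$ and $\xi$ is given by Lemma \ref{l:liou}(i). Equation \eqref{kummer} gives $\xi'=\si+h\si_1+h^2\si_2+\cdots$, with
\[
\si_1=-(\si\gamma)',\qquad
\si_2=\frac{V_2-\si_1^2}{2\si}-\frac{\si''}{4\si^2}+\frac{3\si'^2}{8\si^3}.
\]
Let a dot denote $\partial_E$. Solving the quantization rule to second order gives
\[
-c_2\,\dot\Phi_0=-\Phi_2+\frac{\Phi_1\dot\Phi_1}{\dot\Phi_0}-\frac{\ddot\Phi_0\,\Phi_1^2}{2\dot\Phi_0^2},
\]
where $c_2$ is evaluated at $\pi-\Phi_0(E)$. Put
\[
T=\int_0^1\frac{dx}\si,\qquad Q=\int_0^1\frac{\si'^2}{\si^3}\,dx .
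\]
Then $\dot\Phi_0\asymp T$ and $1/\pi\le T\le CE^{-1/2}$. By the Cauchy--Schwarz inequality, $\int|\si'|\si^{-2}\le\sqrt{QT}$. This has two consequences. First, $\int\si_1^2/\si=O(1+\sqrt{QT})$, because $\si\si'$ is bounded. Second, $\dot\Phi_1=O(\max\si^{-1})=O(T+\sqrt{QT})$. Moreover $\Phi_1=O(1)$ and
\[
\ddot\Phi_0=-\frac14\int_0^1\dot V_0^2\,\si^{-3}\,dx+O(T).
\]
Integrating the term with $\si''$ by parts, we arrive at
\begin{equation}\label{c2}
-c_2\,\dot\Phi_0=\frac Q8+\frac14\Big[\frac{\si'}{\si^2}\Big]_0^1+R+O\big(T+\sqrt{QT}\big),\qquad0\le R\le\frac CE .
\end{equation}

Suppose first that no endpoint $e$ has $v(e)=0\ne v'(e)$. Then the boundary term in \eqref{c2} is bounded as $E\to0$. Fix a large constant $B$. Since $v\not\equiv0$, for small $E$ there is an interval with $v=0$ at one end, $v=BE$ at the other, and $0<v<BE$ in between. Its length $\ell(E)$ is at most the measure of $\{0<v<BE\}$, which tends to zero. Across this interval $\si^{-1/2}$ changes by at least $cE^{-1/4}$. Therefore
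\[
Q=4\int_0^1\big((\si^{-1/2})'\big)^2dx\ge\frac{4c^2E^{-1/2}}{\ell(E)},
\]
and $Q/T\to\infty$. Since $R\ge0$, \eqref{c2} gives $c_2\to-\infty$.

Suppose next that one or both endpoints have $v(e)=0\ne v'(e)$. Let $X$ be the sum of $|\si'(e)|/\si(e)^2$ over these endpoints, so that $X\asymp E^{-3/2}$. The boundary term in \eqref{c2} is $-X/4+O(1)$. Integrating in the variable $V_0$ shows that small neighborhoods of these endpoints contribute $(1+o(1))X/3$ to $Q$.

On the rest of $[0,1]$ every zero of $v$ is a zero of $v'$, so Taylor's formula and $v\ge0$ give $v'^2\le Cv$. That part therefore contributes at most $C\int v\,(E+v)^{-5/2}dx$ to $Q$, which is $o(E^{-3/2})$ by dominated convergence. Now \eqref{c2} gives
\[
-c_2\,\dot\Phi_0=-\Big(\frac5{24}+o(1)\Big)X ,
\]
so $c_2\to+\infty$. In both cases $c_2$ is unbounded, a contradiction.
\end{proof}

\section{An example and an algorithm proposal}\label{s:ex}

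This section is analytic; we report no numerical experiments.

Consider \eqref{FD} with $\al=\al_l$ and $\al'>0$ on $[0,1]$. Put
\[
s(x,\la)=2\arcsin\min\Big\{1,\frac12\big(\la/\al(x)\big)^{1/2l}\Big\}.
\]
The phase $\eta$ depends only on $s$ and $l$. For $l=1$ it vanishes. For $l=2$, the function $b$ is a multiple of $|1-r\e^{\ii\theta}|^2$, where $0<r<1$ and $r+1/r=4-2\cos s$. Hence
\[
\eta=-2\arctan\frac{r\sin s}{1-r\cos s}.
\]
Its limit $-\pi/2$ as $s\to0$ gives the familiar values $(j+\frac12)\pi$ for the clamped beam.

Corollary \ref{c:reg} and its reflected version give, for $\la=\la_j(A_n)$ in compact subsets of the two ranges below,
\[
\pi j=\frac1h\int_0^1s(x,\la)\,dx+\frac{\eta(1,\la)}2+O(h)+
\begin{cases}\eta(0,\la)/2,&0<\la<4^l\al(0),\\[2pt]-\pi/4,&4^l\al(0)<\la<4^l\al(1).\end{cases}
\]
The last term jumps by $-\pi/4$ at $\la_*=4^l\al(0)$. The Airy phase in Theorem \ref{t:quant}(c) spreads this jump over a window of width comparable to $h^{2/3}$.

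At the top of the spectrum, let $-z_k$ be the $k$th zero of $\Ai$. Theorem \ref{t:quant}(a) and \eqref{zeta} give, for fixed $k$,
\[
\la_{n+1-k}(A_n)=4^l\al(1)-4^l\Big(\frac{l\,\al(1)\,\al'(1)^2}4\Big)^{1/3}z_k\,h^{2/3}+O(h).
\]

Corollary \ref{c:reg} also justifies the interpolation--extrapolation idea of \cite{EG} for variable coefficients. Fix a compact interval of values of $d$ on which the corollary applies. For \eqref{FD}, any compact subinterval of $(0,d_*)$ will do. There $\la_j(A_n)=\mathcal C(d_{j,n},h)+O(h^\infty)$ with $\mathcal C$ smooth. Choose $K$ and $n_0$, and put $h_0=1/(n_0+1)$.
\begin{enumerate}
\item Compute the eigenvalues of the $K$ matrices with mesh sizes $2^{-i}h_0$, $0\le i<K$. This gives $\mathcal C$ at the points $(\pi jh_0,2^{-i}h_0)$, up to $O(h_0^\infty)$.
\item For each target $(d_{j,n},h)$ with $h\le h_0$, evaluate the tensor interpolant through the $K$ nearest nodes in $d$ and the $K$ nodes in $h$.
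\end{enumerate}
The Lebesgue constants depend only on $K$, so Taylor's formula bounds the error by $O(h_0^K)$. With $n_0\asymp n^{1/4}$, all eigenvalues in the chosen range are obtained in $O(n)$ operations with error $O(h^{K/4})$, for any fixed $K$. The proof of Theorem \ref{t:rigid} shows that this smoothness breaks down at $d_*$ whenever $\al_l$ is not constant.

\section{Conclusions, Perspectives, and Open Problems}\label{s:end}

At admissible levels, the eigenvalue problem for a smooth, even, monotone momentary symbol reduces to a tridiagonal one to every order in $h$. For centered finite differences with smooth coefficients and a generic leading coefficient, this reduction and Theorem \ref{t:low} determine the whole spectrum. A uniform regular expansion with remainder $O(h^2)$ exists for these matrices only when the leading coefficient is constant.

We have not treated the following cases:
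\begin{itemize}
\item explicit formulas at degenerate critical points of a band edge, or at levels that lie neither below $\min M$ nor above $\max m$, although Theorem \ref{t:nf}(i) applies at all such levels that are admissible;
\item the analogue of Theorem \ref{t:low} for wider stencils, such as those of isogeometric analysis, where there are further boundary layers;
\item matrix-valued symbols and modified boundary rows, where outliers may obstruct a triangular congruence;
\item coefficients of limited smoothness, and the singular symbols of distributed-order fractional operators.
\end{itemize}

\end{document}
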